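# Learning Demands in Max-min Fairness with Many Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a shared resource must be wasted while a mechanism learns the demands of $n$ users whose loads change arbitrarily. Kandasamy, Sela, Gonzalez, Jordan and Stoica introduced this problem, and all of their bounds on the loss are at least linear in $n$. We determine the dependence on $n$ in each of their three feedback models.

With deterministic feedback, the optimal loss is $\Theta(\log n)$ for every vector of entitlements, and it can be attained without weakening their fairness guarantee. Learning the max-min fair allocation itself is strictly harder: it costs $\Theta(\log n\,\log\log n)$ for equal entitlements and $\Omega(n)$ for some unequal ones. With stochastic parametric feedback, we give a mechanism which, with probability $1-\delta$, is fair on each of $T$ rounds and has loss $O(\sqrt{T\log(nT/\delta)}+\log^2(nT/\delta))$. Every such fair mechanism loses $\Omega(\sqrt{T\log(n/\delta)})$. With nonparametric feedback, the linear factor is necessary.

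**Keywords:** Fair division, Max-min fairness, Online learning, Minimax rates, Large populations

## 1 Introduction

Max-min fairness (MMF) is a standard rule for sharing a compute cluster or a network link. It serves small demands in full and divides the remainder according to entitlements. Users, however, often know the performance they need without knowing the resources it takes. Kandasamy et al. (2020) proposed that the mechanism should learn these demands from feedback. They measured its *loss* by the resources that go unused while some demand is unmet.

A cluster may host far more jobs than there are scheduling rounds in a day. Since the loss on a round is at most $1$, a bound that is linear in the number $n$ of users says nothing in that regime. We therefore ask: *must the cost of learning be paid once for every user?*

There is a reason to expect so. Any user may need a constant fraction of the resource, so finding all demands can take $\Omega(n)$ rounds. Changing loads can also make different users important on different rounds. Indeed, we will exhibit an instance on which the most efficient mechanism of Kandasamy et al. loses $\Omega(n)$.

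Nevertheless, the answer is no in two of their three models. Our mechanisms let a user experiment freely within her entitlement. Beyond it, she may claim little more than she is known to need, unless there is room for everybody to experiment together. Experiments within entitlements are cheap because the entitlements sum to one. Joint experiments are cheap because they are all charged to a single user, the last one to be learned.

Section 2 describes the model. Section 3 presents the mechanisms and lower bounds and discusses the main ideas. The Appendix contains all proofs.

### Related Work

The closest work is Kandasamy et al. (2020). We use their model, their criteria, and their framework of passing estimated demands to MMF. We know of no published lower bound for this model, or of an upper bound sublinear in $n$.

Several papers learn to divide a budget from censored feedback. Lattimore et al. (2014) allocate according to lower confidence bounds on requirements, as we do above the entitlement. Verma et al. (2019) find thresholds by separate binary searches, with a bound linear in the number of arms for a unit budget. Bachoc et al. (2025) and Montanari et al. (2026) study models with random task completion. Agarwal et al. (2010) use multiplicative updates to obtain $O(\sqrt{T\log n})$ regret for a unit volume in the dark pool problem, and our first mechanism also grows allocations multiplicatively. These works have no entitlements to protect, and their benchmarks do not follow arbitrary changes in individual loads. Procaccia et al. (2024) learn under fairness constraints, but their unknowns are values for indivisible goods.

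Some of our tools are standard. Harmonic sums and halving constructions appear in online load balancing (Azar et al., 1995). Confidence sets based on estimating equations come from generalised linear bandits (Filippi et al., 2010). Theorem 8 uses Assouad's method (Yu, 1997).

## 2 Problem Setup

### 2.1 Fair Division

A unit resource is shared by $n\ge2$ agents, whose entitlements $e_i>0$ sum to one. For demands $d$ and an allocation $a\ge 0$ with $\sum_i a_i\le1$, the loss is the smaller of the unused resource and the unmet demand:
$$\ell(d,a)=\min\Big\{1,\sum_i d_i\Big\}-\sum_i\min\{a_i,d_i\}.$$
Thus $\ell\le\sum_i(d_i-a_i)^+$ always, and $\ell\le\sum_i(a_i-d_i)^+$ when $\sum_i a_i=1$.

### 2.2 Max-min Fairness

Given requests $q\ge 0$, define the *level* and the allocation by
$$\lambda(q)=\sup\Big\{y:\sum_i\min\{q_i,ye_i\}\le1\Big\}\in[1,\infty],\qquad \mathrm{MMF}(q)_i=\min\{q_i,\lambda(q)e_i\}.$$
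Some of our bounds involve
$$H=\min\{n,\;1+\ln(1/\min_i e_i)\},$$
which is $1+\ln n$ for equal entitlements.

### 2.3 Online Estimation of Demands

Agent $i$ has an unknown non-decreasing payoff $f_i$ and a known threshold $\alpha_i$. Her *unit demand* $\eta_i$ is the least $x$ with $f_i(x)\ge\alpha_i$. On round $t$ she reports a load $v_{it}$, and her demand is $d_{it}=v_{it}\eta_i$. She receives $a_{it}$ and reports a reward $X_{it}$ with mean $f_i(x_{it})$, where $x_{it}=a_{it}/v_{it}$.

After rescaling, the assumptions of Kandasamy et al. give $\eta_i\in(0,1]$ and $v_{it}\in(0,1]$. The loads are otherwise arbitrary. We write $v_{\min}$ for the smallest load; no mechanism needs to know it.

**Efficiency.** The total loss is $L_T=\sum_{t\le T}\ell(d_t,a_t)$. We also consider the *tracking error*
$$D_T=\sum_{t\le T}\|a_t-\mathrm{MMF}(d_t)\|_1\;\ge\;L_T.$$

**Fairness.** The utility $u_i(x)$ is $\mathrm{Lip}_i$-Lipschitz, strictly increasing up to $\eta_i$, and constant afterwards. Let $U_{iT}=\sum_t u_i(x_{it})$ under truthful reporting, and let $U^e_{iT}=\sum_t u_i(e_i/v_{it})$. Fairness asks that $U^e_{iT}-U_{iT}$ be small.

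**Incentives.** Let $U^\pi_{iT}$ be agent $i$'s utility when she follows an arbitrary reporting policy $\pi$ and the others are truthful. Following Kandasamy et al., we call a mechanism *asymptotically Bayes–Nash incentive-compatible* if $U^\pi_{iT}-U_{iT}\le o(T)$. All our mechanisms have this property, with high probability in the stochastic case. We do not claim dominant-strategy guarantees.

### 2.4 Feedback Models

1. **Deterministic.** Here $X_{it}=f_i(x_{it})$. Our mechanisms use only whether the agent is *satisfied*, that is, whether $x_{it}\ge\eta_i$.
2. **Stochastic and parametric.** The noise is conditionally $\sigma$-sub-Gaussian, and $f_i(x)=\mu(\theta_ix)$ for a known increasing $\mu$ and an unknown $\theta_i$.
3. **Stochastic and nonparametric.** The noise is as above. The payoff is Lipschitz, with slope bounded below near $\eta_i$.

In the second model, $f_i(x)=h_i(\ln x-\ln\eta_i)$ for the known function $h_i(z)=\mu(\mu^{-1}(\alpha_i)\exp z)$. Kandasamy et al. bound the derivative of $\mu$ from below. We use the following local form of that condition.

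**Assumption 1.** There is $g>0$ such that $h_i(z')-h_i(z)\ge g(z'-z)$ for all $i$ and all $-1\le z\le z'\le1$.

For their examples $\mu(x)=\tanh x$ and $\mu(x)=1-(1+x)^{-1}$, this holds with a constant $g$ whenever the thresholds lie in a fixed compact subset of $(0,1)$.

## 3 Mechanisms & Theoretical Results

Each mechanism keeps an interval $[l_{it},r_{it}]$ for every agent, chooses requests $q_t$, and allocates $\mathrm{MMF}(q_t)$. A report that would empty an interval is ignored. Our lower bounds apply to randomised mechanisms, with truthful agents and instances fixed in advance.

| Setting | Kandasamy et al. | Upper bound here | Lower bound here |
|---|---|---|---|
| Deterministic, $L_T$ | $n$ | $\log n$ | $\log n$ |
| Deterministic, $D_T$, equal entitlements | – | $\log n\log\log n$ | $\log n\log\log n$ |
| Parametric, $L_T$, fair with probability $1-\delta$ | $n\sqrt{T\log\frac{nT}{\delta}\log T}$ | $\sqrt{T\log\frac{nT}\delta}+\log^2\frac{nT}\delta$ | $\sqrt{T\log\frac n\delta}$ |
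| Nonparametric, $L_T$ | $\tilde O(n\sqrt T)$ | – | $n\sqrt T$ |

*Table 1: Worst-case rates, up to constants. The lower bounds are shown for sufficiently large $T$.*

### 3.1 Deterministic Feedback

The intervals start as $[0,1]$. If agent $i$ is satisfied we set $r_{i,t+1}=\min\{r_{it},x_{it}\}$, and otherwise we set $l_{i,t+1}=\max\{l_{it},x_{it}\}$. Write $c_{it}$ for the midpoint and $w_{it}$ for the width.

The *midpoint rule* of Kandasamy et al. (2020, Section 3.1.3) allocates the entitlements on round one and requests $v_{it}c_{it}$ afterwards. They prove that $L_T\le1+2n\max_{i,t}v_{it}$ and $U^e_{iT}-U_{iT}\le\mathrm{Lip}_i$.

#### 3.1.1 Learning an efficient allocation

> **Algorithm 1.** On round $t$, define for $s\in[1,n]$
> $$q_i(s)=\min\Big\{v_{it}c_{it},\ \max\big\{e_i,\ s\,v_{it}(l_{it}+1/n)\big\}\Big\}.$$
> Let $s_t$ be the least $s\in[1,n]$ with $\sum_iq_i(s)\ge1$, or $n$ if there is none. Request $q_t=q(s_t)$.

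**Theorem 1.** *For all entitlements, loads and horizons, Algorithm 1 satisfies*
$$L_T\le5\lceil\log_2n\rceil+2$$
*under truthful reporting. A truthful agent has $U^e_{iT}-U_{iT}\le\mathrm{Lip}_i$, whatever the others report. Moreover, $D_T=O(nH)$ and $U^\pi_{iT}-U_{iT}\le O(nH\,\mathrm{Lip}_i/v_{\min})$.*

The worst-case loss improves exponentially, while the fairness bound is unchanged. No further improvement is possible, even if fairness is abandoned.

**Theorem 2.** *Let $n\ge4096$. For every mechanism there is an instance with*
$$\mathbb E L_T\ge\tfrac14\min\{T,\ \log_{17}(\sqrt n/8)\}.$$
*This holds even if the loads are common to all agents and announced in advance.*

#### 3.1.2 Learning the max-min fair allocation

When the resource is scarce, many allocations are efficient, and Algorithm 1 may be slow to reach the one chosen by MMF. To reach it quickly, we bisect on a different scale.

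> **Algorithm 2.** Let $\phi(x)=x+\ln(1+nx)/\ln(1+n)$. Request
> $$q_{it}=v_{it}\,\phi^{-1}\Big(\frac{\phi(l_{it})+\phi(r_{it})}2\Big).$$

**Theorem 3.** *Let $\bar D=2(H+1)(4+\log_2\ln(1+n))$. Algorithm 2 satisfies*
$$D_T\le\bar D,\qquad U^e_{iT}-U_{iT}\le2\,\mathrm{Lip}_i,\qquad U^\pi_{iT}-U_{iT}\le2\bar D\,\mathrm{Lip}_i/v_{\min}.$$

For equal entitlements, $\bar D=O(\log n\log\log n)$. Both logarithmic factors are necessary.

**Theorem 4.** *(a) There are constants $c,C>0$ such that, for equal entitlements, $n\ge C$ and $T\ge C\log n\log\log n$, every mechanism has $\mathbb ED_T\ge c\log n\log\log n$ on some instance.*

*(b) For even $n\ge4$ and $T\ge n/2$, there are entitlements for which every mechanism has $\mathbb ED_T\ge n/25$ on some instance.*

Thus tracking MMF is strictly harder than being efficient, and it can be exponentially harder. The same constructions show that Theorem 1 requires a new mechanism.

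**Proposition 5.** *Over all horizons and instances, the worst-case loss of the midpoint rule is $\Theta(\log^2n)$ for equal entitlements. It is $\Theta(n)$ for the entitlements of Theorem 4(b).*

### 3.2 Stochastic Feedback with Parametric Payoffs

Here the mechanism is given $T$, $\sigma$ and $\delta$. Let
$$M=\lfloor2\ln(nT)\rfloor+1,\qquad\beta=\ln(2nMT/\delta).$$
The *cells* $(-k/2,-(k-1)/2]$, for $k=1,\dots,M$, cover $[-\ln(nT),0]$. Let $S_{it}(I)$ be the set of rounds $t'<t$ on which $\ln x_{it'}$ lay in the cell $I$. Start from $C_{i1}=(-\infty,0]$, and let $C_{it}$ consist of those $y\in C_{i,t-1}$ for which
$$\Big|\sum_{t'\in S_{it}(I)}\big(X_{it'}-h_i(\ln x_{it'}-y)\big)\Big|\le\sigma\sqrt{2\beta|S_{it}(I)|}\quad\text{for every cell }I.\tag{1}$$
Each sum is monotone in $y$, so $C_{it}$ is an interval. Set
$$l_{it}=\max\{1/(nT),\exp(\inf C_{it})\},\qquad r_{it}=\max\{1/(nT),\exp(\sup C_{it})\}.$$

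> **Algorithm 3.** Request the point of $[v_{it}l_{it},v_{it}r_{it}]$ nearest to the entitlement:
> $$q_{it}=\max\big\{v_{it}l_{it},\ \min\{e_i,v_{it}r_{it}\}\big\}.$$

**Theorem 6.** *Suppose Assumption 1 holds, and let $N_0=M(1+32\sigma^2\beta/g^2)+2$. With probability at least $1-\delta$ under truthful reporting, Algorithm 3 gives $a_{it}\ge\min\{e_i,d_{it}\}$ for all $i$ and $t\le T$, and*
$$L_T\le\frac{16\sigma}g\sqrt{\beta T}+2N_0+1,\qquad D_T\le\bar D:=\frac{16\sigma}g\sqrt{H\beta T}+2HN_0+2.$$
*For each $i$ and $\pi$, we have $U^\pi_{iT}-U_{iT}\le2\bar D\,\mathrm{Lip}_i/v_{\min}$ with probability at least $1-2\delta$.*

Compared with Kandasamy et al. (2020, Section 3.2.2), the factor $n$ disappears from the loss. In the leading term of the incentive bound it becomes $\sqrt H$. The remaining factor $\sqrt{\log n}$ in the loss cannot be avoided by a mechanism that is fair to all agents simultaneously.

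**Theorem 7.** *Take $\mu=\tanh$, thresholds $1/2$, independent $\mathcal N(0,\sigma^2)$ noise, unit loads and equal entitlements. Let $\delta\le1/8$ and $\ln(n/\delta)\ge24$. Suppose that on every such instance, with probability at least $1-\delta$, a mechanism has $L_T\le\bar L$ and $U^e_{iT}\le U_{iT}$ for all $i$. Then*
$$\bar L\ge\tfrac1{100}\min\big\{T,\ \sigma\sqrt{T\ln(n/\delta)}\big\}.$$

For fixed $\sigma$ and $g$, Theorems 6 and 7 match up to constants whenever $\log^3(n/\delta)\le T\le(n/\delta)^{O(1)}$.

### 3.3 Stochastic Feedback with Nonparametric Payoffs

In the third model, the $\tilde O(n\sqrt T)$ bound of Kandasamy et al. (2020, Section 3.3.2) is optimal up to logarithms once $T\ge n^2$.

**Theorem 8.** *Let $n$ be even. For every mechanism there is an instance with unit loads, affine payoffs of slope $1/2$ and $\mathcal N(0,\sigma^2)$ noise on which $\mathbb EL_T\ge\frac18\min\{T,\sigma n\sqrt T\}$.*

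### 3.4 Proof Sketches & Discussion

Theorems 1 and 6 split the loss into two parts. Waste within entitlements is a weighted average of single-agent learning costs. Apart from a small additive allowance, all other loss occurs on rounds when every request is granted. Every agent makes progress on those rounds, so their total cost is bounded by following the agent whose interval stays wide the longest.

Tracking MMF does not permit this synchronisation. If $m$ agents remain to be learned, one of them can cause an error of order $1/m$ while the others learn nothing. Summing over $m$ gives the factor $H$. The adversary can also use loads to ask whether a demand lies above or below the current cap. There are about $\log n$ possible orders of magnitude for a demand, so it can ask about $\log\log n$ hard questions of each agent. Theorem 4(a) shows that these two effects multiply.

The stochastic models differ in the kind of precision that feedback provides. Parametric feedback controls relative errors, and these are weighted by allocations that sum to at most one. Nonparametric feedback controls absolute errors, which add up over the agents.

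The model's assumption of positive loads matters, although none of our loss bounds depends on how small they are. Suppose agents could be absent and give no feedback. Present a new pair on each round, with demands $1/4$ and $3/4$ in random order. Then $\mathbb E\min\{a_i,d_i\}\le1/8+a_i/2$, so each of $\lfloor n/2\rfloor$ rounds loses at least $1/4$ in expectation. Feedback from nearly idle users is therefore what separates logarithmic from linear loss.

## 4 Conclusion

We determined how the cost of learning demands grows with the number of users. It is logarithmic with deterministic feedback, enters the leading term as $\sqrt{\log n}$ with parametric feedback, and is linear with nonparametric feedback. We also separated the cost of efficiency from that of reproducing MMF. Our incentive bounds assume that the other agents are truthful. We do not know whether a logarithmic dependence on $n$ is compatible with exact strategy-proofness.

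---

# Appendix

Appendix A collects properties of MMF, and Appendix B proves two lemmas used by all three mechanisms. Appendices C, D and E treat the three feedback models. For a vector $b$ and a set $B$ of agents, we write $b(B)=\sum_{i\in B}b_i$.

## A Properties of Max-min Fairness

Let $a=\mathrm{MMF}(q)$.

**Property 1.** *We have $\min\{q_i,e_i\}\le a_i\le q_i$. If $\sum_iq_i\le1$, then $\lambda(q)=\infty$ and $a=q$. Otherwise $\lambda(q)<\infty$ and $\sum_ia_i=1$.*

This is immediate from the definition.

**Property 2.** *For fixed $q_{-i}$, there is a cap $\bar a$ such that $a_i=\min\{q_i,\bar a\}$ for every $q_i$.*

*Proof.* Let $y^*$ be the largest $y$ with $ye_i+\sum_{j\ne i}\min\{q_j,ye_j\}\le1$, and put $\bar a=y^*e_i$. Since $\lambda(q)\ge y^*$, we have $a_i\ge\min\{q_i,\bar a\}$. The value $y=a_i/e_i\le\lambda(q)$ satisfies the defining inequality, so $a_i\le\bar a$. ∎

**Property 3.** *If $q\le q'$ and $a'=\mathrm{MMF}(q')$, then $\|a'-a\|_1\le2\|q'-q\|_1$.*

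*Proof.* Since $\lambda(q')\le\lambda(q)$, we have $a_i'-a_i\le q_i'-q_i$. Since $\sum_i a'_i\ge\sum_i a_i$, we have $\|a'-a\|_1\le2\sum_i(a_i'-a_i)^+$. ∎

## B Some Intermediate Results

### B.1 Incentives

When agent $i$ follows $\pi$, let $D^\pi_T$ be the tracking error of that run, computed with her demand $d_{it}$ replaced by her request $q_{it}$.

**Lemma 9.** *$U^\pi_{iT}-U_{iT}\le(D_T+D_T^\pi)\,\mathrm{Lip}_i/v_{\min}$.*

*Proof.* By Property 2, agent $i$ likes $\mathrm{MMF}(d_t)$ at least as much as $\mathrm{MMF}(q_{it},d_{-i,t})$. Replacing these two allocations by the actual ones changes her total utility by at most $\mathrm{Lip}_iD_T/v_{\min}$ and $\mathrm{Lip}_iD^\pi_T/v_{\min}$ respectively. ∎

### B.2 Bounds on the Tracking Error

Call agent $i$ *tested* on round $t$ if $a_{it}\ge\min\{q_{it},d_{it}\}$. An untested agent has $a_{it}=\lambda(q_t)e_i<d_{it}$.

**Lemma 10.** *Suppose each agent's intervals are nested and contain both $\eta_i$ and $q_{it}/v_{it}$. Fix $\zeta\ge0$ and let*
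$$\omega_{it}=\frac{r_{it}-l_{it}}{r_{it}+\zeta}.$$
*Suppose that, for each $\epsilon\in(0,1)$, each agent is tested on at most $N(\epsilon)$ rounds with $\omega_{it}>\epsilon$. Then*
$$D_T\le2\int_0^1\min\{T,HN(\epsilon)\}\,d\epsilon+2n\zeta\int_0^1N(\epsilon)\,d\epsilon.$$
*The same bound holds for $D^\pi_T$ if the hypotheses hold for all agents other than the one following $\pi$.*

*Proof.* For an agent following $\pi$, put $d_{it}=q_{it}$ and $\omega_{it}=0$. For every other agent, $\omega_{it}=1-(l_{it}+\zeta)/(r_{it}+\zeta)$ is non-increasing in $t$, and
$$y'-y\le\omega_{it}(y'+\zeta)\quad\text{whenever }v_{it}l_{it}\le y\le y'\le v_{it}r_{it}.\tag{2}$$

**Step 1: one round.** Drop the index $t$. Let $a^*=\mathrm{MMF}(d)$, let $\lambda$ and $\lambda^*$ be the levels of $a$ and $a^*$, and let $P$ be the set of tested agents. A finite level exhausts the resource, so one of the following cases holds.

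- *$\lambda\le\lambda^*$ and $\sum_i a_i\ge\sum_i a_i^*$.* Then $\|a-a^*\|_1\le2\sum_i(a_i-a_i^*)^+$. If $a_i>a_i^*$, then $a_i^*=d_i<a_i\le q_i$, so $i\in P$. Put $b=a$.
- *$\lambda\ge\lambda^*$ and $\sum_i a_i\le\sum_i a_i^*$.* Then $\|a-a^*\|_1\le2\sum_i(a_i^*-a_i)^+$. If $a_i<a_i^*$, then $a_i=q_i<a_i^*\le d_i$, so $i\in P$. Put $b=a^*$.

An agent with $q_i=d_i$ contributes to neither sum. In both cases, (2) gives
$$\|a-a^*\|_1\le2\sum_{i\in P}\omega_i(b_i+\zeta).\tag{3}$$

Let $y$ be the level of $b$. Every untested agent has $b_i=ye_i$; in the second case this is because $d_i>\lambda e_i\ge\lambda^*e_i$. Also $b(B)\le ye(B)$ for every $B$. If $P^c\ne\emptyset$, it follows that every nonempty $B\subseteq P$ satisfies
$$b(B)\le\frac{b(B)}{b(B)+b(P^c)}\le\frac{e(B)}{e(B)+e(P^c)}.$$
The outer inequality is trivial if $P^c=\emptyset$. Let $W_\epsilon=\{i:\omega_i>\epsilon\}$. With the convention $0/0=0$, we obtain
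$$\sum_{i\in P}\omega_ib_i=\int_0^1b(P\cap W_\epsilon)\,d\epsilon\le\int_0^1\frac{e(P\cap W_\epsilon)}{e(W_\epsilon)}\,d\epsilon.\tag{4}$$

**Step 2: summing over rounds.** Fix $\epsilon$. The set $W_\epsilon$ shrinks with time. Number the agents in the order in which they leave it, with those who never leave last, and let $E_i=\sum_{j\ge i}e_j$. While $i\in W_\epsilon$, we have $e(W_\epsilon)\ge E_i$. The last integrand in (4) therefore sums over $t$ to at most $N(\epsilon)\sum_ie_i/E_i$.

Each $e_i/E_i$ is at most $1$, and is at most $\ln(E_i/E_{i+1})$ for $i<n$. Hence $\sum_ie_i/E_i\le H$. The integrand also sums to at most $T$. Finally, $\sum_t\sum_{i\in P_t}\omega_{it}\le n\int_0^1N(\epsilon)\,d\epsilon$. Substituting these bounds in (3) proves the lemma. ∎

## C Proofs of Results in Section 3.1

All lower bounds in this appendix use the payoffs $f_i(x)=\mathbf 1\{x\ge\eta_i\}$ with threshold $1$, so feedback reveals only whether an agent is satisfied. It suffices to prove them on average over a random instance.

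### C.1 Proof of Theorem 1

Let $k_0=\lceil\log_2n\rceil$. We use three observations.

1. We have $l_{it}\le q_{it}/v_{it}\le c_{it}$. Say that round $t$ *halves* agent $i$ if $x_{it}=c_{it}$ or $x_{it}\ge\eta_i$. Such a round reduces her width by at least half. Thus $w_{it}\le2^{1-k}$ at the start of the $k$th round that halves her.
2. If $s_t>1$, then $\sum_iq_{it}\le1$ by continuity, so all requests are granted.
3. If $\sum_iq_{it}<1$, then $s_t=n$ and $x_{it}=c_{it}$ for all $i$.

**Efficiency.** Every round with $\sum_iq_{it}<1$ halves every agent. On the $k$th such round, the unmet demand is at most $\sum_iw_{it}/2\le n2^{-k}$. These rounds contribute at most $\sum_{k\ge1}\min\{1,n2^{-k}\}\le k_0+1$.

On any other round the whole resource is allocated, so it suffices to bound the over-allocation. Suppose $a_{it}>d_{it}$. Then the round halves $i$, and
$$a_{it}-d_{it}\le a_{it}-v_{it}l_{it}\le w_{it}/2.$$
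Moreover, either $a_{it}\le e_i$ or $a_{it}/s_t\le v_{it}l_{it}+1/n$. In both cases,
$$a_{it}-d_{it}\le e_i+1/n+(1-1/s_t)a_{it}.$$
Let $\tau\le T$ be the last round that begins with some width greater than $1/n$. The two bounds give
$$a_{it}-d_{it}\le\min\{w_{it}/2,\ e_i+1/n\}+(1-1/s_t)\,a_{it}\,\mathbf 1\{t\le\tau\}.\tag{5}$$
By the first observation, the first terms in (5) sum to at most
$$\sum_i\sum_{k\ge1}\min\{2^{-k},e_i+1/n\}\le\sum_i\big(k_0(e_i+1/n)+1/n\big)=2k_0+1.$$

The second terms sum to at most $\sum_{t\le\tau}(1-1/s_t)$. Fix an agent $j$ with $w_{j\tau}>1/n$. At most $k_0$ rounds $t\le\tau$ halve her, and they contribute at most $k_0$. On any other round with $s_t>1$, she receives her request, it is below her midpoint, and she is unsatisfied. Therefore
$$l_{j,t+1}=x_{jt}\ge s_t\max\{l_{jt},1/n\}.$$
The quantity $\max\{l_{jt},1/n\}$ is non-decreasing and lies in $[1/n,1]$, so the product of these $s_t$ is at most $n$. Since $1-1/s\le\ln s$, these rounds contribute at most $\ln n\le k_0$. Altogether, $L_T\le5k_0+2$.

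**Fairness.** By Property 1, $a_{it}\ge\min\{e_i,v_{it}c_{it}\}$. Agent $i$ can therefore prefer her entitlement only when $x_{it}=c_{it}<\eta_i$. Such a round halves her and costs her at most $\mathrm{Lip}_iw_{it}/2$. These costs sum to at most $\mathrm{Lip}_i$.

**Tracking and incentives.** Take $\zeta=1/n$, so that $\omega_{it}\le nw_{it}$. A round on which a truthful agent is tested either halves her or raises her lower bound by at least $1/n$. Lemma 10 therefore applies with $N(\epsilon)=n+\lceil\log_2(n/\epsilon)\rceil$. It gives $D_T,D_T^\pi=O(nH)$, and Lemma 9 completes the proof. ∎

### C.2 Proof of Theorem 2

Let $y_0=1/(16n)$. Draw independent $Y_i$ with $\mathbb P(Y_i>y)=\sqrt{y_0/y}$ for $y\ge y_0$, and set $\eta_i=\min\{1,Y_i\}$. Give every agent the load $v_t=17^{1-t}$.

Let $\bar x_{it}=\max\{y_0,x_{i1},\dots,x_{i,t-1}\}$. Feasibility of the earlier allocations gives
$$v_t\sum_i\bar x_{it}\le17^{1-t}\Big(\frac1{16}+\sum_{t'<t}17^{t'-1}\Big)=\frac1{16}.$$

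Condition on the history and on the mechanism's randomness. If agent $i$ has ever been satisfied, then $\eta_i\le\bar x_{it}$, so $\min\{x_{it},\eta_i\}\le\sqrt{x_{it}\bar x_{it}}$. Otherwise, the conditional probability that $\eta_i>y$ is at most $\sqrt{\bar x_{it}/y}$. Integrating over $0<y<x_{it}$ bounds the conditional mean of $\min\{x_{it},\eta_i\}$ by $2\sqrt{x_{it}\bar x_{it}}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_i\min\{a_{it},d_{it}\}\le2\,\mathbb E\sqrt{\Big(v_t\sum_ix_{it}\Big)\Big(v_t\sum_i\bar x_{it}\Big)}\le\frac12.$$

The number of agents with $\eta_i=1$ is binomial with mean $\sqrt n/4$. By Chebyshev's inequality, it is at least $\sqrt n/8$ with probability at least $1-16/\sqrt n\ge3/4$. Hence $\mathbb E\min\{1,\sum_id_{it}\}\ge3/4$ whenever $17^{t-1}\le\sqrt n/8$. Each such round has expected loss at least $1/4$. ∎

### C.3 Proof of Theorem 3

A tested agent either receives her request or is satisfied with less. In both cases $\phi(r_{it})-\phi(l_{it})$ falls by at least half. It starts at $2$, so it is at most $2^{2-k}$ at the start of her $k$th tested round.

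**Tracking and incentives.** Take $\zeta=1/n$. On that round,
$$\omega_{it}\le\ln\frac{1+nr_{it}}{1+nl_{it}}\le2^{2-k}\ln(1+n).$$
We may therefore take $N(\epsilon)=2+\log_2(\ln(1+n)/\epsilon)$, whose integral is at most $4+\log_2\ln(1+n)$. Now apply Lemmas 10 and 9.

**Fairness.** An agent can prefer her entitlement only if $a_{it}=q_{it}<d_{it}$. If this is her $k$th tested round, then $\eta_i-x_{it}\le\phi(r_{it})-\phi(x_{it})\le2^{1-k}$. These shortfalls sum to at most $2$. ∎

### C.4 Equal Entitlements: Theorem 4(a) and Proposition 5

Both lower bounds use the following schedule. Let $\nu=\lfloor\log_{16}n\rfloor$, which we assume is large. Among the first $16^\nu$ agents, choose disjoint groups $G_1,\dots,G_{2\nu}$ with $|G_j|=16^\nu/2^j$. During phase $j$, write $m=|G_j|\ge4^\nu$ and divide the agents as follows.

- The agents of $G_j$ are *active*. Their loads are specified below.
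- The $m$ agents among the first $16^\nu$ that lie outside $G_1\cup\dots\cup G_j$ are *waiting*. They have load $1$.
- All other agents have load $1/(4n)$.

For every vector $q$ with $q_i\le v_i$, the common cap satisfies
$$\lambda(q)/n\ge3/(8m),\tag{6}$$
because a cap of $3/(8m)$ uses at most $1/4+2m\cdot3/(8m)=1$.

***Proof of Theorem 4(a).***

**Step 1: the instance.** Let $b$ be the largest integer with $3\cdot256^b\le\nu$. Then $b=\Theta(\log\log n)$. Give every agent independent uniform digits $Z_{i1},\dots,Z_{ib}\in\{0,\dots,255\}$, and set
$$\kappa_i=\sum_{k=1}^bZ_{ik}256^{b-k},\qquad\eta_i=8^{-\kappa_i}\ge2^{-\nu}.$$
Each phase lasts $b$ rounds. For its $k$th round, draw a fresh uniform $R\in\{1,\dots,255\}$. Give each active agent the load
$$v_i=\frac{8^{\rho_i}}{8m}\le1,\qquad\text{where }\rho_i=\sum_{k'<k}Z_{ik'}256^{b-k'}+R\cdot256^{b-k}.$$

Let $a^*=\mathrm{MMF}(d)$. If $Z_{ik}\ge R$, then $\kappa_i\ge\rho_i$, so $a_i^*\le d_i\le1/(8m)$. Otherwise $\kappa_i\le\rho_i-1$, so $d_i\ge1/m$, and (6) gives $a_i^*\ge3/(8m)$.

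**Step 2: allocations give guesses.** At the history preceding this round, let $\hat Z_{ik}$ be the number of values of $R$ for which the mechanism would allocate $a_i\le1/(4m)$. If $|a_i-a_i^*|<1/(8m)$ for all $255$ values, then $\hat Z_{ik}=Z_{ik}$. Since $R$ is independent of the digits and the history,
$$\mathbb E|a_i-a_i^*|\ge\frac{\mathbb P(\hat Z_{ik}\ne Z_{ik})}{2040\,m}.\tag{7}$$

**Step 3: many guesses are wrong.** Fix a phase $j$, the mechanism's randomness, all values of $R$, and the digits of all agents outside $G_j$. The $mb$ digits of $G_j$ can be recovered from four items:

1. the feedback bits of $G_j$ in earlier phases, on those occasions when an agent received at least $2^{-\nu}$;
2. the $mb$ feedback bits of $G_j$ in phase $j$;
3. the set of pairs $(i,k)$ with $i\in G_j$ and $\hat Z_{ik}\ne Z_{ik}$;
4. the true digits at those pairs.

To recover them, simulate the mechanism. Before phase $j$, no load depends on these digits. Agents of $G_j$ have load $1$ then, so any feedback not listed in item 1 is "unsatisfied". On the $k$th round of phase $j$, the loads for every value of $R$ depend only on digits already recovered. We can therefore compute the guesses, correct them using items 3 and 4, and continue using item 2.

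At most $2^\nu$ agents receive $2^{-\nu}$ or more on a round. Item 1 therefore has at most $2\nu b\,2^\nu\le mb$ bits. After padding to fixed lengths, the number of digit arrays with at most $mb/2$ wrong guesses is at most
$$2^{3mb}\cdot256^{mb/2}=2^{7mb}\le\tfrac12\cdot256^{mb}.$$
The expected number of wrong guesses is thus at least $mb/4$. By (7), each phase contributes at least $b/8160$ to $\mathbb ED_T$. There are $2\nu=\Theta(\log n)$ phases. ∎

***Proof of Proposition 5 for equal entitlements.*** The first round loses at most $1$. Afterwards, Lemma 10 applies with $\zeta=1/n$ and $N(\epsilon)=\lceil\log_2(n/\epsilon)\rceil$. Hence $L_T=O(\log^2n)$.

For the lower bound, let every unit demand be $2^{-\nu}$, and precede the schedule with one round of unit loads. Waiting agents have identical histories, so each receives at most $4^{-\nu}$ and is unsatisfied. An agent therefore becomes active with $r=1$ and $l\le4^{-\nu}$.

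Give each phase $\nu-1$ rounds, with active load $2^k/(8m)$ on its $k$th round. By induction on $k$, an active agent's midpoint is $l+(1-l)2^{-k}\in[2^{-k},2^{1-k}]$. Indeed, her request then lies in $[1/(8m),1/(4m)]$, is granted by (6), and is at least twice her demand.

The active agents thus waste at least $1/16$ per round. The waiting agents demand at least $2^\nu\ge2$ in total. Each of the $2\nu(\nu-1)$ rounds therefore loses at least $1/16$. ∎

### C.5 Unequal Entitlements: Theorem 4(b) and Proposition 5

Arrange the agents in pairs $j=1,\dots,n/2$. Both members of pair $j$ have entitlement proportional to $10^{-j}$. The first member has unit demand $1$, and the second has unit demand $1/4$ or $1$. On round $j$, the pairs before $j$ have load $1/(100n)$ and all other agents have load $1$.

For a vector $q$ with $q_i\le v_i$ on round $j$, let $\bar a=\lambda(q)e_i$ for $i$ in pair $j$. Since $0.01+2\cdot0.44/0.9<1$, we have $\bar a\ge0.44$. Agents in later pairs receive at most $\bar a/10$ under $\mathrm{MMF}(q)$.

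***Proof of Theorem 4(b).*** Choose the second members' unit demands independently and uniformly. Under the true demands $\bar a\le1$, because the first member of pair $j$ demands the whole resource and the other demands are positive. The second member's max-min fair allocation is therefore at most $0.1$ before round $j$. On round $j$ it is either $1/4$ or at least $0.44$, according to her unit demand.

If she receives at least $1/4$ before round $j$, she contributes at least $0.15$ to $D_T$. Otherwise her unit demand is still uniform given the history. Her expected contribution on round $j$ is then at least $(0.44-0.25)/2=0.095$. Summing over the pairs gives $\mathbb ED_T\ge n/25$. ∎

***Proof of Proposition 5 for these entitlements.*** Let all second members have unit demand $1/4$. The first round's allocation coincides with MMF applied to the midpoints. Suppose inductively that pairs $j,j+1,\dots$ have never been satisfied before round $j$. Their members then request at least $1/2$ each, so $0.44\le\bar a\le1/2$.

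Later agents receive at most $0.05$ and remain unsatisfied, which continues the induction. The second member of pair $j$ wastes at least $0.19$, while the first lacks at least $1/2$. Hence $L_{n/2}\ge0.095n$. The matching upper bound is that of Kandasamy et al., quoted in Section 3.1. ∎

## D Proofs of Results in Section 3.2

### D.1 Confidence Intervals

Let $\eta_i'=\max\{\eta_i,1/(nT)\}$ and $d'_{it}=v_{it}\eta'_i$. Then $d_t\le d'_t$ and $\sum_{t\le T}\|d'_t-d_t\|_1\le1$. In Appendices D.1 and D.2, "tested" refers to the demands $d'$, and we take $\zeta=0$, so that $\omega_{it}=1-l_{it}/r_{it}$. Put $K=8\sigma^2\beta/g^2$.

**Lemma 11.** *With probability at least $1-\delta$, the following hold for every truthful agent $i$.*

*(a) $\eta_i'\in[l_{it},r_{it}]$ for all $t\le T$.*

*(b) For every $\epsilon\in(0,1)$, she is tested on at most $N(\epsilon)=N_0+2K/\epsilon^2$ rounds with $\omega_{it}>\epsilon$.*

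*Proof.* Fix an agent, a cell and $k\le T$. Allocations are predictable, so the sum of the noise over her first $k$ visits to the cell (or all visits, if there are fewer) is $\sigma\sqrt k$-sub-Gaussian. Its absolute value exceeds $\sigma\sqrt{2\beta k}$ with probability at most $2\exp(-\beta)$. By a union bound, $y=\ln\eta_i$ satisfies every instance of (1), for all truthful agents, with probability at least $1-\delta$. This proves (a).

For (b), let $\Delta_t=\ln(r_{it}/l_{it})\ge\omega_{it}$. Consider a tested round with $\Delta_t>0$. Then $x_{it}\in[l_{it},r_{it}]$, so $\ln x_{it}$ lies in some cell $I$. Let $k=|S_{it}(I)|$.

Choose a closed interval $J\subseteq[\ln l_{it},\ln r_{it}]$ of length $\min\{\Delta_t,1/2\}$ that contains $\ln x_{it}$. Any two interior points $y<y'$ of $J$ belong to $C_{it}$ and lie within distance $1$ of every point of $I$. Subtracting the two sums in (1) and using Assumption 1 gives $kg(y'-y)\le2\sigma\sqrt{2\beta k}$. Hence
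$$k\,\min\{\Delta_t,1/2\}^2\le K.$$

Each cell therefore accounts for at most $4K+1$ tested rounds with $\Delta_t>1/2$. By nestedness, all tested rounds with $\Delta_t\le1/2$ fall in at most two cells. Each of those cells accounts for at most $K/\epsilon^2+1$ such rounds with $\Delta_t>\epsilon$. The total is at most $M(4K+1)+2+2K/\epsilon^2=N(\epsilon)$. ∎

### D.2 Proof of Theorem 6

We work on the event of Lemma 11. For every $A\ge1$,
$$\int_0^1\min\{T,AN(\epsilon)\}\,d\epsilon\le AN_0+2\sqrt{2AKT}=AN_0+\frac{8\sigma}g\sqrt{A\beta T}.\tag{8}$$
Let $\Gamma$ denote the left side when $A=1$.

**Efficiency.** We have $L_T\le1+\sum_t\ell(d_t',a_t)$. We divide the rounds into two kinds.

If $\sum_iq_{it}\le1$, every request is granted and every agent is tested. Let $\bar\omega_t=\max_i\omega_{it}$. Then $\min\{a_{it},d'_{it}\}\ge(1-\bar\omega_t)d'_{it}$ for all $i$, so $\ell(d_t',a_t)\le\bar\omega_t$.

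Among these rounds, consider those with $\bar\omega_t>\epsilon$, and choose an agent attaining the maximum on the last of them. She is tested with $\omega_{it}>\epsilon$ on all of them, so there are at most $\min\{T,N(\epsilon)\}$. Integrating over $\epsilon$ bounds the loss on rounds of this kind by $\Gamma$.

If $\sum_iq_{it}>1$, the whole resource is allocated, and we bound the over-allocation. An agent with $a_{it}>d'_{it}$ is tested and has $q_{it}>v_{it}l_{it}$. The definition of the request then forces $q_{it}\le e_i$. By (2), $a_{it}-d'_{it}\le\omega_{it}e_i$. Each agent's values $\omega_{it}$ sum to at most $\Gamma$ over her tested rounds, so rounds of this kind lose at most $\sum_ie_i\Gamma=\Gamma$.

Hence $L_T\le1+2\Gamma$, and (8) gives the stated bound.

**Fairness.** By Property 1,
$$a_{it}\ge\min\{q_{it},e_i\}\ge\min\{v_{it}r_{it},e_i\}\ge\min\{d_{it},e_i\}.$$

**Tracking and incentives.** Apply Lemma 10 to the demands $d'$, and use (8) with $A=H$. By Property 3, replacing $d'$ by $d$ adds at most $2$. This gives $D_T\le\bar D$. The same argument gives $D_T^\pi\le\bar D$ with probability at least $1-\delta$ in the run under $\pi$. A union bound and Lemma 9 complete the proof. ∎

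### D.3 Proof of Theorem 7

Let $m=n-1$ and
$$\epsilon=\tfrac12\min\big\{1,\ \sigma\sqrt{\ln(n/\delta)/T}\big\},\qquad Q=T\epsilon^2/\sigma^2\le\tfrac12\ln(n/\delta).$$
Agent $n$ has demand $1$. Each other agent is independently *low* or *high* with equal probability. The low demand is $1/(2n)$, and the high demand is $\exp(\epsilon)/(2n)\le1/n$. Fairness requires that a high agent receive her full demand on every round.

**Step 1: posteriors.** Let $\Lambda_i$ be the log-likelihood ratio of agent $i$'s rewards, low against high. Given the transcript, the likelihood factorises over agents. The types are therefore conditionally independent, and $i$ is high with probability $1/(1+\exp\Lambda_i)$.

The function $h_i$ is $1$-Lipschitz, because $y\operatorname{sech}^2y\le1$. Given that $i$ is low, we thus have $\Lambda_i=\sum_t(\gamma_t^2/2+\gamma_t\xi_t)$, where the $\xi_t$ are independent standard normals and the $\gamma_t$ are predictable with $|\gamma_t|\le\epsilon/\sigma$. Since $Q/2+4\sqrt Q\le Q+8$, Chebyshev's inequality gives
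$$\mathbb P(\Lambda_i>Q+8\mid i\text{ is low})\le1/16.$$

Put $p=1/(1+\exp(Q+8))$. Our assumptions give
$$mp\ge\tfrac14\exp(-8)\,\delta\sqrt{n/\delta}\ge8\delta.$$
As $8\delta\le1$, it follows that $1-(1-p)^m\ge1-\exp(-8\delta)\ge4\delta$.

**Step 2: fairness forces caution.** Let $S$ be the set of agents $i<n$ who have $\Lambda_i\le Q+8$ and who receive less than the high demand on some round. The transcript determines $S$, and fairness fails if any member of $S$ is high. By concavity,
$$\delta\ge\mathbb E\big[1-(1-p)^{|S|}\big]\ge\frac{\mathbb E|S|}m\big(1-(1-p)^m\big).$$
Hence $\mathbb E|S|\le m/4$.

**Step 3: caution causes loss.** Let $V$ count the low agents who receive at least the high demand on every round. Every other low agent lies in $S$ or has $\Lambda_i>Q+8$. Therefore
$$\mathbb EV\ge\frac m2-\frac m4-\frac m{32}=\frac{7m}{32},\qquad\mathbb E\big[V\,\mathbf 1\{L_T\le\bar L\}\big]\ge\frac{7m}{32}-\delta m\ge\frac{3m}{32}.$$
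The total demand exceeds $1$, so all over-allocation counts as loss, and $L_T\ge VT\epsilon/(2n)$. Since $m\ge n/2$, we obtain $\bar L\ge3T\epsilon/128$, which implies the claim. ∎

## E Proof of the Result in Section 3.3

***Proof of Theorem 8.*** Let $\epsilon=\frac12\min\{1,\sigma n/\sqrt T\}$. Pair the agents. In each pair, assign the unit demands $(1-\epsilon)/n$ and $(1+\epsilon)/n$ in an independent, uniformly random order. Use unit loads, thresholds $1/2$, and payoffs $f_i(x)=(1+x-\eta_i)/2$.

Swapping the demands in one pair changes two reward means by $\epsilon/n$ at every allocation. The Kullback–Leibler divergence between the two transcripts is therefore at most $T\epsilon^2/(\sigma n)^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. An agent's two possible demands differ by $2\epsilon/n$, so $\mathbb E|a_{it}-d_{it}|\ge\epsilon/(2n)$ for all $i$ and $t$.

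Since $\sum_id_{it}=1\ge\sum_ia_{it}$, we have
$$\ell(d_t,a_t)=\sum_i(d_{it}-a_{it})^+\ge\tfrac12\|a_t-d_t\|_1.$$
Hence $\mathbb EL_T\ge T\epsilon/4$. ∎

## References

- A. Agarwal, P. Bartlett and M. Dama. Optimal allocation strategies for the dark pool problem. *AISTATS*, 2010. arXiv:1003.2245.
- Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.
- F. Bachoc, N. Cesa-Bianchi, T. Cesari and R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844, 2025.
- S. Filippi, O. Cappé, A. Garivier and C. Szepesvári. Parametric bandits: the generalized linear case. *NeurIPS*, 2010.
- K. Kandasamy, G.-E. Sela, J. E. Gonzalez, M. I. Jordan and I. Stoica. Online learning demands in max-min fairness. arXiv:2012.08648, 2020.
- T. Lattimore, K. Crammer and C. Szepesvári. Optimal resource allocation with semi-bandit feedback. *UAI*, 2014.
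- G. Montanari, C. Fiegel, C. Pla, A. Saha and V. Perchet. Learning to allocate resources with censored feedback. arXiv:2602.06565, 2026.
- A. D. Procaccia, B. Schiffer and S. Zhang. Honor among bandits: no-regret learning for online fair division. *NeurIPS*, 2024. arXiv:2407.01795.
- A. Verma, M. K. Hanawal, A. Rajkumar and R. Sankaran. Censored semi-bandits: a framework for resource allocation with censored feedback. *NeurIPS*, 2019. arXiv:1909.01504.
- B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, Springer, 1997.
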